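\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\one}{\mathbf{1}}
\newcommand{\prp}{\operatorname{pr}^{\perp}}

\title{\bf A short proof of the optimality of orthogonal arrays for multivariate crossover trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives a short proof of a theorem of Niphadkar and Mukhopadhyay: in a multivariate crossover trial with proportional covariance, an orthogonal array of Type $I$ and strength $2$ is trace optimal for the direct effects among binary designs. The proof averages a least squares objective over the relabellings of the treatments and counts pairs. It evaluates no information matrix and assumes no univariate optimality theorem. It holds for every positive definite within-subject dispersion matrix, so the array is exactly optimal under the generalized Markov-type covariance too, where it had been shown to be highly efficient. The $A$-, $D$- and $E$-optimality of the array follow from the same inequality. The known formulas for the information matrices are recovered separately.
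\end{abstract}

\noindent\textbf{\textit{Keywords---}} Binary designs; Correlated response; Markov-type covariance; Orthogonal arrays; Proportional covariance; Trace optimal.

\section{Introduction}
A clinical crossover trial often records $g>1$ responses on each subject in each period. The measurements on a subject may then be correlated both across periods and across responses, and the choice of treatment sequences has to allow for this. \citet{NM}, referred to below as NM, studied this problem for binary designs with $t\geq3$ treatments and $p=t$ periods. Their main theorem (NM, Theorem 3.2) states that, under a proportional covariance structure, an orthogonal array of Type $I$ and strength $2$ maximizes the trace of the information matrix for the direct effects. Under a generalized Markov-type structure they found the information matrix of the array (NM, Theorem 3.3), and showed numerically that its trace is close to an upper bound.

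The work in these proofs lies in eliminating the nuisance parameters. For the proportional structure, NM compute the projection that removes periods and subjects and factor the information matrix as a Kronecker product. The comparison between designs is then supplied by the univariate optimality theorem of \citet{KM}. The Markov-type structure needs a second, much longer computation with partitioned generalized inverses. It also needs an auxiliary model without period effects, a trace inequality of \citet{Kushner} and lemmas of \citet{ME}.

We compare the designs before the period and carryover effects are eliminated. The least squares objective is quadratic, so each of its terms involves the treatments of at most two periods. In any two periods, a randomly relabelled binary design has on average the same treatment pairs as the array. The objective of the array is therefore the average of the objectives of the relabelled designs. Since the minimum of an average is at least the average of the minima, the array is optimal. None of the steps listed in the previous paragraph is needed.

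The tools used here are classical. The description of an information matrix as a minimum can be found in \citet{Gaffke} and \citet{Puk}. Averaging over treatment labels goes back to \citet{Kiefer}, and was developed for crossover designs by \citet{Kushner}. \citet{BD} combine the two, and also use Type $I$ arrays to obtain small substitutes for fully symmetric designs. The argument closest to ours is that of \citet[Section 3]{SBR}, who treat Patterson's designs with one response and uncorrelated errors. They check an averaging identity block by block from explicit incidence matrices, and then use concavity of the Schur complement. Our proof follows their pattern. The observation we add is that, for an orthogonal array, the identity follows from counting pairs without knowing the blocks, so that the covariance and the number of responses play no part. For several responses, \citet{MS} relate optimality in univariate models to optimality in their multivariate extensions, and \citet{NM23} treat crossover trials with no correlation between responses.

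The contributions of this article are (i) a self-contained proof of the main theorem of NM, (ii) its extension, by the same proof, to any within-subject covariance, to $p\leq t$ and to the $A$-, $D$- and $E$-criteria, and (iii) short derivations of the other two theorems of NM. Part (i) consists of equation \eqref{key} and the proof of Theorem \ref{main}.

\section{A multivariate crossover model}
Let $\Omega_{t,n,p}$ be the class of designs with $t$ treatments, $n$ subjects and $p$ periods. A design $d$ gives treatment $d(i,j)$ to subject $j$ in period $i$. As in NM, the $k$th response, $1\leq k\leq g$, follows the fixed effects model
\begin{equation}\label{model}
Y_{dijk}=\mu_k+\alpha_{i,k}+\beta_{j,k}+\tau_{d(i,j),k}+\rho_{d(i-1,j),k}+\epsilon_{ijk}.
\end{equation}
The parameters are, in order, the intercept and the period, subject, direct and carryover effects. The carryover term is absent when $i=1$. We collect the effects in vectors $\alpha\in\mathbb R^{gp}$ and $\tau,\rho\in\mathbb R^{gt}$, listed response by response.

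The errors have mean zero, and different subjects are uncorrelated. The $gp$ errors of each subject, also listed response by response, have the same positive definite dispersion matrix $G$. With the observations arranged by subject, the full dispersion matrix is thus $\Sigma=I_n\otimes G$.

A design is \emph{binary} if no subject receives a treatment twice, and $\mathcal D_{t,n,p}$ denotes the class of binary designs. A design is an \emph{orthogonal array of Type $I$ and strength $2$}, written $OA_I(n,p,t,2)$, if $n=\lambda t(t-1)$ and, in any two periods, each ordered pair of distinct treatments is received by exactly $\lambda$ subjects \citep{Rao}. Such a design is binary.

\subsection{Working covariance structures}
NM consider the following two forms of $G$.
\begin{description}
\item[Proportional structure:] $G=\Gamma\otimes V$, where $\Gamma$ and $V$ are positive definite of orders $g$ and $p$.
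\item[Generalized Markov-type structure:] $g=2$ and
\[
G=\begin{bmatrix}V_1&\bar rV_1\\ \bar rV_1&\bar r^2V_1+\sigma_{12}V_R\end{bmatrix},
\qquad \bar r=r\sqrt{\sigma_{22}/\sigma_{11}},\qquad \sigma_{12}=\sigma_{22}(1-r^2).
\]
Here $V_1$ and $V_R$ are positive definite, $\sigma_{11},\sigma_{22}>0$ and $0<|r|<1$. (NM write $\rho,\bar\rho$ for $r,\bar r$.)
\end{description}
These forms enter only the explicit formulas of Subsections \ref{sec-prop} and \ref{sec-markov}.

\section{Search for efficient designs}
Write the mean of the observations as $X_d\tau+N_d\eta$, where $\eta$ contains all the parameters other than $\tau$. The information matrix for the direct effects is
\[
C_d=X_d'\Sigma^{-1/2}\prp(\Sigma^{-1/2}N_d)\Sigma^{-1/2}X_d,
\]
where $\prp(M)$ projects onto the orthogonal complement of the column space of $M$. A design is \emph{trace optimal} in a class if it maximizes $\tr C_d$ there.

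The least squares identity $y'\prp(M)y=\min_z\|y+Mz\|^2$ holds whatever the rank of $M$. It gives
\begin{equation}\label{ls}
\tau'C_d\tau=\min_\eta\,(X_d\tau+N_d\eta)'\Sigma^{-1}(X_d\tau+N_d\eta).
\end{equation}
For a treatment sequence $s=(s_1,\dots,s_p)$, let $m(s)\in\mathbb R^{gp}$ have the entries
\[
m(s)_{i,k}=\alpha_{i,k}+\tau_{s_i,k}+\rho_{s_{i-1},k},
\]
the last term being absent when $i=1$. Let $d_j$ be the sequence of subject $j$, and absorb the intercepts into $\alpha$. The objective in \eqref{ls} is a sum over subjects, and the effects of subject $j$ occur only in the $j$th summand. By the least squares identity, minimizing over them leaves $m(d_j)'Wm(d_j)$, where $W=G^{-1/2}\prp\big(G^{-1/2}(I_g\otimes\one_p)\big)G^{-1/2}$. Hence
\begin{equation}\label{key}
\tau'C_d\tau=\min_{\alpha,\rho}Q_d(\tau,\alpha,\rho),
\qquad Q_d(\tau,\alpha,\rho)=\sum_{j=1}^n m(d_j)'Wm(d_j).
\end{equation}
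All that we need to know about $W$ is that it is the same for every subject and every design.

For a permutation $\pi$ of the treatments, let $\pi d$ be the design with entries $\pi(d(i,j))$. We write $A\leq B$ when $B-A$ is nonnegative definite.

\begin{thm}\label{main}
Let $g\geq1$ and $2\leq p\leq t$, and let $G$ be any positive definite matrix of order $gp$. Let $d^*$ be an $OA_I(n=\lambda t(t-1),p,t,2)$. Then, for every $d\in\mathcal D_{t,n,p}$,
\begin{equation}\label{loewner}
\frac1{t!}\sum_\pi C_{\pi d}\leq C_{d^*}
\qquad\text{and}\qquad \tr C_d\leq\tr C_{d^*}.
\end{equation}
Thus $d^*$ is trace optimal for the direct effects over $\mathcal D_{t,n,p}$.
\end{thm}

\begin{proof}
Fix $\tau,\alpha,\rho$. Each entry of $m(s)$ is a sum of terms that involve at most one of $s_1,\dots,s_p$. Each term in the expansion of $m(s)'Wm(s)$ therefore involves at most two of them. Grouping the terms, we can write
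\[
m(s)'Wm(s)=\sum_{h<i}f_{hi}(s_h,s_i)
\]
for some functions $f_{hi}$ that do not depend on the design.

Since $d$ is binary, $d(h,j)\neq d(i,j)$ for $h<i$. As $\pi$ varies, the image of this pair runs equally often through all $t(t-1)$ ordered pairs of distinct treatments. In $d^*$, each of these pairs occurs $\lambda=n/\{t(t-1)\}$ times in periods $h$ and $i$. So
\[
\frac1{t!}\sum_\pi Q_{\pi d}(\tau,\alpha,\rho)
=\frac n{t(t-1)}\sum_{h<i}\sum_{a\neq b}f_{hi}(a,b)
=Q_{d^*}(\tau,\alpha,\rho).
\]
By \eqref{key}, the left side is at least $\frac1{t!}\sum_\pi\tau'C_{\pi d}\tau$. Choosing $\alpha,\rho$ to minimize the right side gives the first inequality in \eqref{loewner}.

Relabelling only permutes the coordinates of $\tau$ and $\rho$. If $P_\pi$ is the permutation matrix with $(P_\pi\tau)_{a,k}=\tau_{\pi(a),k}$, then $Q_{\pi d}(\tau,\alpha,\rho)=Q_d(P_\pi\tau,\alpha,P_\pi\rho)$, and so $C_{\pi d}=P_\pi'C_dP_\pi$. Every $C_{\pi d}$ thus has trace $\tr C_d$, and taking traces gives the second inequality.
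\end{proof}

Taking $p=t\geq3$ and $G=\Gamma\otimes V$ gives Theorem 3.2 of NM. The next remark deals with the criteria that NM left for future work.

\begin{remark}\label{ade}
Under the assumptions of Theorem \ref{main}, $d^*$ maximizes $\Phi(C_d)$ over $\mathcal D_{t,n,p}$ whenever $\Phi$ is concave, nondecreasing with respect to $\leq$, and satisfies $\Phi(P_\pi'CP_\pi)=\Phi(C)$ for all $\pi$. In particular, $d^*$ is $A$-, $D$- and $E$-optimal over $\mathcal D_{t,n,p}$ for a full orthonormal set of within-response contrasts of the direct effects.
\end{remark}

\begin{proof}
Invariance, concavity and \eqref{loewner} give
\[
\Phi(C_d)=\frac1{t!}\sum_\pi\Phi(C_{\pi d})\leq\Phi\Big(\frac1{t!}\sum_\pi C_{\pi d}\Big)\leq\Phi(C_{d^*}).
\]
Let $K=I_g\otimes B$, where the columns of $B$ are an orthonormal basis of $\one_t^\perp$. A vector $\tau$ that is constant within each response can be cancelled by $\alpha$ in \eqref{key}. Hence $C_d(I_g\otimes\one_t)=0$, and $K'C_dK$ is the information matrix for the contrasts $K'\tau$. The three criteria maximize the harmonic mean, the geometric mean and the minimum of its eigenvalues. These functions, taken as zero on singular matrices, are concave and nondecreasing on the nonnegative definite matrices \citep[Chapter 6]{Puk}. They are invariant under relabelling because $P_\pi K=KO_\pi$ for an orthogonal matrix $O_\pi$.
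\end{proof}

\subsection{Proportional covariance structure}\label{sec-prop}
The value of the optimum was not needed above, but it is useful for computing efficiencies. Let $C_d(V)$ denote the information matrix when $g=1$ and $G=V$. Let $H_t=I_t-\frac1t\one_t\one_t'$, and let $\psi$ be the shift matrix given by $\psi x=(0,x_1,\dots,x_{p-1})'$. For $p=t$, put
\[
V^*=V^{-1}-\frac{V^{-1}\one_p\one_p'V^{-1}}{\one_p'V^{-1}\one_p}
\]
and
\[
a_V=\tr V^*,\qquad b_V=\tr(V^*\psi),\qquad c_V=\tr(H_t\psi'V^*\psi),\qquad
\kappa(V)=a_V-\frac{b_V^2}{c_V}.
\]
Lemma \ref{uni} shows that $c_V>0$. The first assertion below is Theorem 3.1 of NM.

\begin{thm}\label{prop}
Under the proportional structure, $C_d=\Gamma^{-1}\otimes C_d(V)$ for every $d\in\Omega_{t,n,p}$. If $d^*$ is an $OA_I(n,p,t,2)$ with $p=t\geq3$, then
\[
C_{d^*}=\frac{n\,\kappa(V)}{t-1}\,\Gamma^{-1}\otimes H_t.
\]
\end{thm}

\begin{proof}
See Appendix \ref{app}.
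\end{proof}

\subsection{Generalized Markov-type covariance structure}\label{sec-markov}
Put $w=(1+\bar r^2)/\sigma_{12}$. The two formulas in the next theorem make up Theorem 3.3 of NM.

\begin{thm}\label{markov}
Let $d^*$ be an $OA_I(n,p,t,2)$ with $p=t\geq3$. Under the generalized Markov-type structure,
\[
C_{d^*}=\frac n{t-1}\left(\kappa(V_1)\begin{bmatrix}1&0\\0&0\end{bmatrix}
+\frac{\kappa(V_R)}{\sigma_{12}}\begin{bmatrix}\bar r^2&-\bar r\\-\bar r&1\end{bmatrix}\right)\otimes H_t,
\]
and $\tr C_{d^*}=n\{\kappa(V_1)+w\,\kappa(V_R)\}$.
\end{thm}

\begin{proof}
See Appendix \ref{app}.
\end{proof}

NM assess the array against the upper bound
\[
u=n\left\{a_{V_1}+wa_{V_R}-\frac{(b_{V_1}+wb_{V_R})^2}{c_{V_1}+wc_{V_R}}\right\}.
\]
The next remark contains their Lemma 3.1 and Remark 3.3, and shows why the array can be optimal without reaching $u$.

\begin{remark}\label{gap}
In the setting of Theorem \ref{markov}, $\tr C_d\leq\tr C_{d^*}\leq u$ for every $d\in\mathcal D_{t,n,t}$. Moreover, $\tr C_{d^*}=u$ if and only if $b_{V_1}c_{V_R}=b_{V_R}c_{V_1}$.
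\end{remark}

\begin{proof}
The first inequality is Theorem \ref{main}. With $q_V(x)=a_V+2b_Vx+c_Vx^2$, we have
\[
\frac{\tr C_{d^*}}n=\min_xq_{V_1}(x)+w\min_xq_{V_R}(x)
\leq\min_x\{q_{V_1}(x)+wq_{V_R}(x)\}=\frac un.
\]
Equality holds exactly when the minimizers $-b_{V_1}/c_{V_1}$ and $-b_{V_R}/c_{V_R}$ agree.
\end{proof}

NM report relative differences between $\tr C_{d^*}$ and $u$ of up to $0.39\%$ for $t=3$ and $2.02\%$ for $t=4$. By Remark \ref{gap}, these differences are entirely slack in the bound.

\section{Illustration using the gene study design}
NM consider a trial of \citet{Leaker} with $g=p=t=3$. Its design $d_0$ gives each of the sequences $ABC$, $BCA$ and $CAB$ to six subjects. Giving each of the six orderings of $A,B,C$ to three subjects instead produces an $OA_I(18,3,3,2)$, say $d^*$. By Theorem \ref{main} and Remark \ref{ade}, $d^*$ is trace, $A$-, $D$- and $E$-optimal among binary designs for every $9\times9$ positive definite matrix $G$. The choice of $d^*$ over $d_0$ therefore requires no model for the correlations between genes or between periods.

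\section{Conclusion}
The main conclusions are as follows.
\begin{enumerate}
\item The trace optimality of an orthogonal array of Type $I$ and strength $2$ among binary designs follows from least squares and a count of pairs.
\item The same argument gives trace, $A$-, $D$- and $E$-optimality for any number of responses and any positive definite within-subject dispersion matrix, including both structures of NM.
\end{enumerate}
As in NM, the competing designs are binary. The proof uses this when it relabels a pair of distinct treatments, and it makes no claim about designs that repeat a treatment within a subject.

\appendix
\section{Information matrix}\label{app}
This appendix proves Theorems \ref{prop} and \ref{markov}. It is not used in the proof of Theorem \ref{main}.

\begin{lemma}\label{split}
Let $L$ be a nonsingular $g\times g$ matrix with rows $l_1',\dots,l_g'$, and suppose that
\[
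(L\otimes I_p)\,G\,(L'\otimes I_p)=\diag(V_{(1)},\dots,V_{(g)}).
\]
Then $C_d=\sum_kl_kl_k'\otimes C_d(V_{(k)})$ for every $d\in\Omega_{t,n,p}$.
\end{lemma}

\begin{proof}
Let $x=(x_1',\dots,x_g')'$ be the mean vector of a subject, and put $\tilde x_k=\sum_hL_{kh}x_h$. The hypothesis gives $x'G^{-1}x=\sum_k\tilde x_k'V_{(k)}^{-1}\tilde x_k$. Let $\theta_h$ be the vector of all parameters of response $h$. All responses in \eqref{model} have the same design matrix, so $\tilde x_k$ is the subject's mean in the univariate model with parameters $\tilde\theta_k=\sum_hL_{kh}\theta_h$.

The direct effects in $\tilde\theta_k$ are $\tilde\tau_k=(l_k'\otimes I_t)\tau$. As $L$ is nonsingular, the other components of $\tilde\theta_1,\dots,\tilde\theta_g$ vary freely and independently when $\eta$ varies. The minimum in \eqref{ls} therefore splits into $g$ univariate minima, and $\tau'C_d\tau=\sum_k\tilde\tau_k'C_d(V_{(k)})\tilde\tau_k$.
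\end{proof}

The following formula is due to \citet{ME}. We derive it from \eqref{key}.

\begin{lemma}\label{uni}
Let $d^*$ be an $OA_I(n,p,t,2)$ with $p=t\geq3$, and let $V$ be positive definite. Then $c_V>0$ and $C_{d^*}(V)=\frac n{t-1}\kappa(V)H_t$.
\end{lemma}

\begin{proof}
For $g=1$ and $G=V$ we have $W=V^*$. This matrix is nonnegative definite and its null space consists of the constant vectors, so $H_tV^*=V^*H_t=V^*$. With $e_i$ the standard basis vectors, $\psi H_t(e_1-e_t)=e_2$ is not constant. Hence the nonnegative definite matrix $H_t\psi'V^*\psi H_t$ is nonzero, and its trace $c_V$ is positive.

Let $T_j$ be the matrix with $(T_jx)_i=x_{d^*(i,j)}$, so that $m(d_j^*)=\alpha+T_j\tau+\psi T_j\rho$. Adding a constant vector to $\tau$ or $\rho$ has an effect that can be absorbed into $\alpha$. We may thus replace $\tau$ by $H_t\tau$ and $\rho$ by $H_t\rho$, and assume that both sum to zero. For any vectors $x,y$ that sum to zero,
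\[
\sum_jT_jx=0,\qquad \sum_j(T_jy)(T_jx)'=\frac n{t-1}(x'y)H_t.
\]
Indeed, every treatment occurs $n/t$ times in each period, which gives the first identity and the diagonal entries $(n/t)x'y$ of the second. The off-diagonal entries are $\lambda\sum_{a\neq b}y_ax_b=-\lambda x'y$.

It follows that $\sum_j(T_jx)'M(T_jy)=\frac n{t-1}(x'y)\tr(MH_t)$ for every $t\times t$ matrix $M$. Taking $M=V^*$, $V^*\psi$ and $\psi'V^*\psi$ in turn, we obtain
\[
Q_{d^*}(\tau,\alpha,\rho)=n\,\alpha'V^*\alpha+\frac n{t-1}\big(a_V\,\tau'\tau+2b_V\,\tau'\rho+c_V\,\rho'\rho\big).
\]
The minimum is attained at $\alpha=0$ and $\rho=-(b_V/c_V)\tau$, and equals $\frac n{t-1}\kappa(V)\tau'\tau$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{prop}]
Apply Lemma \ref{split} with $L=\Gamma^{-1/2}$. Then every $V_{(k)}$ equals $V$, and $\sum_kl_kl_k'=L'L=\Gamma^{-1}$. Lemma \ref{uni} gives the formula for $d^*$.
\end{proof}

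\begin{proof}[Proof of Theorem \ref{markov}]
We use the residual decomposition that underlies the Markov model \citep[see][]{Journel}. If $\epsilon_1,\epsilon_2$ are the error vectors of one subject for the two responses, then $\epsilon_1$ and $\sigma_{12}^{-1/2}(\epsilon_2-\bar r\epsilon_1)$ are uncorrelated, with dispersion matrices $V_1$ and $V_R$. So Lemma \ref{split} applies with $l_1=(1,0)'$ and $l_2=\sigma_{12}^{-1/2}(-\bar r,1)'$, and gives
\[
C_d=l_1l_1'\otimes C_d(V_1)+l_2l_2'\otimes C_d(V_R).
\]
Lemma \ref{uni} now gives $C_{d^*}$. Its trace follows from $l_1'l_1=1$, $l_2'l_2=w$ and $\tr H_t=t-1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bailey and Druilhet(2014)]{BD}
Bailey, R. A. and Druilhet, P. (2014). Optimal cross-over designs for full interaction models. \emph{The Annals of Statistics}, 42:2282--2300.

\bibitem[Gaffke(1987)]{Gaffke}
Gaffke, N. (1987). Further characterizations of design optimality and admissibility for partial parameter estimation in linear regression. \emph{The Annals of Statistics}, 15:942--957.

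\bibitem[Journel(1999)]{Journel}
Journel, A. G. (1999). Markov models for cross-covariances. \emph{Mathematical Geology}, 31:955--964.

\bibitem[Kiefer(1975)]{Kiefer}
Kiefer, J. (1975). Construction and optimality of generalized Youden designs. In Srivastava, J. N., editor, \emph{A Survey of Statistical Design and Linear Models}, pages 333--353. North-Holland, Amsterdam.

\bibitem[Kunert and Martin(2000)]{KM}
Kunert, J. and Martin, R. J. (2000). Optimality of type I orthogonal arrays for cross-over models with correlated errors. \emph{Journal of Statistical Planning and Inference}, 87:119--124.

\bibitem[Kushner(1997)]{Kushner}
Kushner, H. B. (1997). Optimal repeated measurements designs: the linear optimality equations. \emph{The Annals of Statistics}, 25:2328--2344.

\bibitem[Leaker et~al.(2017)]{Leaker}
Leaker, B. R. et al. (2017). The nasal mucosal late allergic reaction to grass pollen involves type 2 inflammation (IL-5 and IL-13), the inflammasome (IL-1$\beta$), and complement. \emph{Mucosal Immunology}, 10:408--420.

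\bibitem[Markiewicz and Szczepa\'nska(2007)]{MS}
Markiewicz, A. and Szczepa\'nska, A. (2007). Optimal designs in multivariate linear models. \emph{Statistics \& Probability Letters}, 77:426--430.

\bibitem[Martin and Eccleston(1998)]{ME}
Martin, R. J. and Eccleston, J. A. (1998). Variance-balanced change-over designs for dependent observations. \emph{Biometrika}, 85:883--892.

\bibitem[Niphadkar and Mukhopadhyay(2023)]{NM23}
Niphadkar, S. and Mukhopadhyay, S. (2023). Universally optimal multivariate crossover designs. arXiv:2311.13556.

\bibitem[Niphadkar and Mukhopadhyay(2024)]{NM}
Niphadkar, S. and Mukhopadhyay, S. (2024). Efficient designs for multivariate crossover trials. arXiv:2401.04498.

\bibitem[Pukelsheim(1993)]{Puk}
Pukelsheim, F. (1993). \emph{Optimal Design of Experiments}. Wiley, New York.

\bibitem[Rao(1961)]{Rao}
Rao, C. R. (1961). Combinatorial arrangements analogous to orthogonal arrays. \emph{Sankhy\=a A}, 23:283--286.

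\bibitem[Shah et~al.(2005)]{SBR}
Shah, K. R., Bose, M., and Raghavarao, D. (2005). Universal optimality of Patterson's crossover designs. \emph{The Annals of Statistics}, 33:2854--2872.

\end{thebibliography}
\end{document}
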